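\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{hyp}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sparse PCA through Rank-two Approximations:\\
the Optimal Approximation Ratio at Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for the $k$-sparse principal component of an arbitrary $n\times n$ positive semidefinite matrix, with $k=\delta n$, together with a matching conditional lower bound. The algorithm reduces the problem to a constant number of rank-two instances. Each is spanned by one vector found through a low-dimensional search and one Gaussian vector. Its approximation ratio is given by a variational formula over point clouds in the plane. No efficient algorithm achieves a better ratio, unless single-index models of generative exponent at least three can be detected from linearly many samples.

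The same formula gives the optimal tradeoff between spectral decay and approximation. It applies to a general class of permutation-invariant constraints, which includes nonnegative sparse PCA and $\ell_1$-constrained PCA. For sparse PCA the optimal ratio exceeds the known ratio $\delta$ for every $\delta<1$, and equals $(2+o(1))\,\delta\ln(1/\delta)$ as $\delta\to0$. We show that this asymptotic value, including the constant $2$, is also optimal under the Small-Set Expansion Hypothesis.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a data set by its directions of largest variance. If $A\succeq0$ is the $n\times n$ covariance matrix of the features, the first such direction maximizes $x^TAx$ over unit vectors, and an eigenvalue computation finds it. We denote the eigenvalues of $A$ by $\lambda_1\ge\lambda_2\ge\cdots$.

The leading eigenvector usually involves every feature, with both signs, which makes it hard to interpret. One therefore asks for a direction with few nonzero entries, or nonnegative entries, or small $\ell_1$-norm.

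\subsection{Sparse PCA}
For a compact set $\C_n$ of vectors of length at most one, let
\begin{equation}\label{eq:opt}
\OPT(A)=\max_{x\in\C_n}x^TAx .
\end{equation}
Sparse PCA is the case $\C_n=\{x:\|x\|_2=1,\ \|x\|_0\le k\}$. It is NP-hard. We study the linear sparsity regime $k=\lceil\delta n\rceil$, where $\delta\in(0,1)$ is fixed.

Papailiopoulos, Dimakis and Korokythakis \cite{PDK} approximate sparse PCA by searching the span of the $d$ leading eigenvectors with the spannogram algorithm. They obtain the ratio $1-\lambda_{d+1}/\OPT$. At linear sparsity this is a constant whenever the spectrum decays, which they present as a partial answer to the question of constant-factor approximation. Without decay, the best worst-case ratio that we know of is $\delta$, attained by truncating the leading eigenvector \cite{PDK,CPR}. This leaves two questions. What is the best constant? How does it depend on the decay? We answer both, subject to a hardness hypothesis.

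\subsection{Overview of main results}
For a random variable $Y$, let $h(Y)^2$ be the part of $\E Y^2$ contributed by the $\delta$ fraction of outcomes on which $|Y|$ is largest. A pair of random variables is a rank-two instance of sparse PCA, with a continuum of features. Its value is
\begin{equation}\label{eq:val}
\val(Y_1,Y_2)=\max_{a^2+b^2\le1}h(aY_1+bY_2)^2 .
\end{equation}

\begin{defin}
A \emph{model} is a triple $(T,M,W)$ of random variables with finitely many values, in which $M$ is a function of the \emph{type} $T$ and $\E[W\mid T]=0$. Put $\sigma=\E[W^2\mid T]^{1/2}$, and let $G$ be an independent standard Gaussian. For $\tau\in(0,\infty]$, define
\begin{equation}\label{eq:rho}
\rho(\tau)=\inf\ \frac{\val(M,\sigma G)}{\val(M,W)},
\end{equation}
where the infimum is over models with $\val(M,W)>0$ and $\E W^2\le\tau\,\val(M,W)$.
\end{defin}

Think of $M$ as the part of the optimal direction that can be found, and of $W$ as the part that is hidden. An efficient algorithm can imitate the variance of $W$ on every type, and it does so with a Gaussian. Our main result is that the loss from this replacement is exactly the loss forced by polynomial time.

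\subsubsection{The optimal ratio}
Up to an arbitrarily small constant, our algorithm achieves $\rho(\infty)$ on all matrices, and $\rho(\tau)$ on matrices with $\lambda_{d+1}/\OPT$ below $\tau$ (Theorem~\ref{th:alg}). This is unconditional. Any better ratio would give an efficient test, from linearly many samples, for a single-index model in which the label reveals nothing about the first two moments (Theorem~\ref{th:hard}). Statistical-query and low-degree methods need polynomially more samples for that task \cite{DPLB}.

\subsubsection{The value for sparse PCA}
Let $t_\delta$ satisfy $\Pr(|G|>t_\delta)=\delta$, and put
\[
\gamma=\gamma(\delta)=\E\big[G^2\,\mathbf 1\{|G|>t_\delta\}\big].
\]
As $\delta\to0$ we have $\gamma=(2+o(1))\,\delta\ln(1/\delta)$. We prove that $\gamma/(1+\gamma)\le\rho(\infty)<\gamma$ (Theorem~\ref{th:value}). So the natural guess $\gamma$ is right asymptotically, although it is not the answer for any $\delta$. We also prove that beating $\gamma$ is NP-hard under the Small-Set Expansion Hypothesis (Theorem~\ref{th:sse}). This worst-case assumption therefore determines the ratio up to the factor $1+\gamma$.

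\subsubsection{Other constraints}
The constraint enters \eqref{eq:rho} only through $h$. The algorithm and the matching lower bound hold for every permutation-invariant constraint that has a suitably continuous limit as $n$ grows (Definition~\ref{def:sym}). In each case rank two suffices.

\subsection{Related Work}
Sparse PCA is solvable exactly at constant rank \cite{APK,DP}, and the subspace search of \cite{PDK} extends to nonnegative components \cite{APD}. For the penalized problem, d'Aspremont, Bach and El Ghaoui \cite{dABG} round a semidefinite relaxation with a Gaussian vector and obtain a ratio that depends on the optimum. Chan, Papailiopoulos and Rubinstein \cite{CPR} achieve $\max\{k/n,k^{-1/2}\}$. Assuming Small-Set Expansion they also rule out every constant ratio, at a sparsity that depends on the constant. Our Theorem~\ref{th:sse} starts from the same assumption and gives an explicit bound at each given $\delta$. Relaxations with gap at most $\min\{k,n/k\}$ appear in \cite{LX}; see also \cite{CL}.

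Gaussian thresholds are known for quadratic forms over the cube and over $\ell_p$ balls with $p>2$ \cite{Nes,KNS,BRS}. The work \cite{BLN} treats general convex bodies up to constant factors. For constraint satisfaction, Raghavendra \cite{Rag} showed that one algorithm attains the optimal ratio for a whole class of problems, and our result is of that kind.

We use several ideas from earlier work. Fixing a little information about the optimum until Gaussian rounding concentrates is the principle of global correlation rounding \cite{BRSt,RT}. We carry it out by an energy increment, as in \cite{FK}, with minimum-norm solutions, as in list-decodable estimation \cite{KKK}. Bandeira, Kunisky and Wein \cite{BKW} obtained lower bounds for constrained PCA by hiding a feasible vector in a random subspace. This corresponds to a model with one type and $M=0$, and for sparse PCA such models cannot go below $\gamma$. The link between small-set expansion and well-spread vectors is from \cite{BBH}. The new point here is that the algorithm and the lower bound can be made to meet, at the quantity \eqref{eq:rho}.

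\section{Sparse PCA through Rank-two Approximations}

\subsection{Symmetric Constraints}
We write $\|Y\|=(\E Y^2)^{1/2}$ for random variables and $\|x\|_2$ for vectors. Probability spaces are enlarged to be atomless when needed. The index $I$ is uniform on $\{1,\dots,n\}$. A \emph{test} is an efficiently computable $1$-Lipschitz function $f:\R\to\R$ with $f(0)=0$.

\begin{defin}\label{def:sym}
A family $\C=(\C_n)$ is \emph{symmetric} if there is a nonzero seminorm $h(Y)\le\|Y\|$, depending only on the law of $Y$, with two properties.
\begin{enumerate}
\item[(i)] $\max_{x\in\C_n}|x^Tw|=h(\sqrt n\,w_I)+o(1)$ as $n\to\infty$, uniformly over $\|w\|_2\le1$.
\item[(ii)] For every $\theta>0$ there are tests $f_1,\dots,f_J$ and $\eta_0>0$ such that $|h(Y)-h(Y')|\le\theta$ whenever $\|Y\|,\|Y'\|\le2$ and $\big|\|f_j(Y)\|-\|f_j(Y')\|\big|\le\eta_0$ for all $j$.
\end{enumerate}
For such a family we define $\val$ and $\rho$ by \eqref{eq:val} and \eqref{eq:rho}.
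\end{defin}

We have three main examples. In each, $h(Y)$ is the supremum of $|\E[xY]|$ over random variables $x$ with $\|x\|\le1$ that obey the stated condition.
\begin{itemize}
\item \emph{Sparse PCA}: $\Pr(x\ne0)\le\delta$. Here
\begin{equation}\label{eq:top}
h(Y)^2=\min_{t\ge0}\big\{\delta t^2+\E(Y^2-t^2)_+\big\}
=\min_{t\ge0}\big\{\delta t^2+\|Y\|^2-\|\min(|Y|,t)\|^2\big\}.
\end{equation}
\item \emph{Nonnegative sparse PCA}: $x\ge0$ and $\Pr(x\neq0)\le\delta$. Here $h(Y)^2$ is the larger of the values of \eqref{eq:top} at $Y_+$ and at $Y_-$.
\item \emph{$\ell_1$-constrained PCA} \cite{JTU}: $\E|x|\le\sqrt\delta$, corresponding to $\C_n=\{\|x\|_2\le1,\ \|x\|_1\le\sqrt{\delta n}\}$. By duality, $h(Y)=\min_{t\ge0}\{t\sqrt\delta+\|(|Y|-t)_+\|\}$.
\end{itemize}
Property (i) is an identity apart from the rounding of $\delta n$. For (ii), note that when $\|Y\|\le2$ each minimum is attained at some $t\le2/\sqrt\delta$, and the expression being minimized is uniformly Lipschitz in $t$ on that range. So a finite grid of values of $t$ supplies the tests. In all three examples $\OPT(A)\ge\delta\lambda_1/2$ for large $n$, by truncating the leading eigenvector.

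Given $A=VV^T$, let $v_i$ be $\sqrt n$ times the $i$th row of $V$, and let $v=v_I$. Then $\|\ip vc\|=\|Vc\|_2$. Since $x^TAx=\max_{\|c\|_2\le1}(x^TVc)^2$, property (i) gives
\begin{equation}\label{eq:cloud}
\sqrt{\OPT(A)}=\max_{\|c\|_2\le1}h(\ip vc)+o(1)\sqrt{\lambda_1}.
\end{equation}

\subsection{Proposed Algorithm}
We begin with an outline.

\textbf{Step 1:} \emph{Factor the matrix.}\\
Scale so that $\lambda_1=1$ and set $V=A^{1/2}$. Let $U_0$ be the span of the $d$ leading eigenvectors. We allow $d=0$.

\textbf{Step 2:} \emph{Obtain a constant number of planes.}\\
Run the plane search of Section~\ref{sec:search}, starting from $U_0$. Each plane that it returns is spanned by a point $m$ of a low-dimensional grid and a Gaussian vector $g$.

\textbf{Step 3:} \emph{Solve one rank-two instance per plane.}\\
If $\Pi$ is the orthogonal projection onto a returned plane, then $B=V\Pi V^T$ has rank at most two and $0\preceq B\preceq A$. Solve \eqref{eq:opt} on $B$. For sparse PCA the rank-two spannogram does this exactly \cite{APK,PDK}. For any $\C_n$ over which linear functions can be maximized efficiently, a grid on the unit circle does it to any accuracy.

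\textbf{Output:}\\
Among the solutions from Step 3, return the one with the largest $x^TAx$.

\subsection{Approximation Guarantees}
\begin{theo}\label{th:alg}
Fix a symmetric family $\C$, an integer $d\ge0$, $\tau\in(0,\infty]$ and $\epsilon>0$. Steps 1 and 2 run in randomized polynomial time and produce a number of planes bounded independently of $n$. Suppose that $n$ is large enough and, if $\tau<\infty$, that $\lambda_{d+1}\le\tau\,\OPT(A)-\epsilon\lambda_1$. Then with probability at least $0.9$ one of the rank-two matrices $B\preceq A$ satisfies
\[
\OPT(B)\ \ge\ \rho(\tau)\,\OPT(A)-\epsilon\lambda_1 .
\]
\end{theo}
\begin{proof}
See Appendix~\ref{app:alg}. One branch of the search ends with a model whose value is nearly $\OPT(A)$, and the plane returned there realizes the Gaussian version of that model.
\end{proof}

The matching lower bound rests on the following statement about single-index models.

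\begin{hyp}\label{hyp:sim}
Let $(q_t)$ be finitely many positive Lipschitz functions on $\R$ with $\sum_tq_t=1$. Draw a label $T$ with probabilities $q_t(G)$, and suppose that $\E[G\mid T]=0$ and $\E[G^2\mid T]=1$. Consider $KN$ independent pairs $(g_i,T_i)$, where $g_i$ is a standard Gaussian vector in $\R^N$. In the \emph{planted} case, $T_i$ is drawn with probabilities $q_t(\ip{g_i}u)$, for one hidden uniformly random unit vector $u$. In the \emph{null} case, $T_i$ has the law of $T$ and is independent of $g_i$. For every constant $K$, no polynomial-time algorithm distinguishes the two cases with error probability $o(1)$.
\end{hyp}

These are the models of generative exponent at least three. Statistical-query algorithms and low-degree polynomials need about $N^{3/2}$ samples for them \cite{DPLB}, and the hypothesis only asks that $O(N)$ samples do not suffice. It agrees with the thresholds known for message passing and spectral methods \cite{BKMMZ,MM}.

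\begin{theo}\label{th:hard}
Assume Hypothesis~\ref{hyp:sim}. Fix a symmetric family $\C$, $\tau\in(0,\infty]$ and $0<\epsilon<1-\rho(\tau)$. There is a constant $\Lambda>0$ such that no randomized polynomial-time algorithm distinguishes
\[
\OPT(A)\ge\Lambda\qquad\text{from}\qquad\OPT(A)\le(\rho(\tau)+\epsilon)\,\Lambda ,
\]
even among matrices with $\lambda_1\le4$ and $\lambda_2\le(\tau+\epsilon)\Lambda$.
\end{theo}
\begin{proof}
See Appendix~\ref{app:hard}. By discarding the samples with one special label, we turn a suitable single-index problem into a hidden copy of any given model.
\end{proof}

In our three examples $\OPT\ge\delta\lambda_1/2$, so the additive errors in Theorem~\ref{th:alg} become multiplicative.

\begin{cor}
For sparse, nonnegative sparse and $\ell_1$-constrained PCA, the ratio $\rho(\infty)-\epsilon$ is achievable in randomized polynomial time for every $\epsilon>0$. Under Hypothesis~\ref{hyp:sim}, the ratio $\rho(\infty)+\epsilon$ is not.
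\end{cor}

\begin{cor}
For the same problems and any fixed $d\ge1$, the ratio $\rho(\tau)-\epsilon$ is achievable on matrices with $\lambda_{d+1}\le(\tau-\epsilon)\OPT$. Under Hypothesis~\ref{hyp:sim}, the ratio $\rho(\tau)+\epsilon$ is not achievable on matrices with $\lambda_{d+1}\le(\tau+\epsilon)\OPT$.
\end{cor}

A slightly weaker bound follows from a worst-case assumption. We state it in the form used in \cite{CPR}; see \cite{RS,RST}.

\begin{hyp}[Small-Set Expansion]\label{hyp:sse}
For every $\eta>0$ there is $\mu\in(0,\eta]$ such that, given a symmetric nonnegative $N\times N$ matrix $P$ with unit row sums, it is NP-hard to distinguish the following cases.

\emph{Yes:} some set $S$ of size $\mu N$ has $1_S^TP1_S\ge(1-\eta)|S|$.

\emph{No:} every set $S$ of size at most $2\mu N$ has $1_S^TP1_S\le\eta|S|$.
\end{hyp}

The condition $\mu\le\eta$ loses nothing, since otherwise a random set shows that there are no large No instances.

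\begin{theo}\label{th:sse}
Assume Hypothesis~\ref{hyp:sse}. For each of the three problems, every $\delta\in(0,1)$ and every sufficiently small $\epsilon>0$, it is NP-hard to distinguish $\OPT(A)\ge1-\epsilon$ from $\OPT(A)\le h(G)^2+\epsilon$, even when $\lambda_1\le1$. For sparse PCA, $h(G)^2=\gamma(\delta)$.
\end{theo}
\begin{proof}
See Appendix~\ref{app:sse}. Sums of independent rows of $P$ keep a very sparse direction sparse, and they make every well-spread direction Gaussian.
\end{proof}

\section{The Plane Search}\label{sec:search}
Two special cases motivate the two vectors that span each plane.

\subsection{Decaying spectrum}
If $\lambda_{d+1}$ is negligible, then the optimal $c$ in \eqref{eq:cloud} may be replaced by its projection onto $U_0$. A grid in $U_0$ contains a good vector $m$. This is the setting of \cite{PDK}, and it corresponds to $W=0$.

\subsection{Flat spectrum}
Suppose instead that $A$ is a projection of large rank, and let $g$ be a standard Gaussian vector in its range. Each entry of $Vg$ is Gaussian. On average, a $\delta$ fraction of the entries exceed $t_\delta$ times their own standard deviation, and they carry a $\gamma$ fraction of the squared length. The large rank makes these quantities concentrate. This corresponds to $M=0$.

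\subsection{General case}
In general we need both vectors, and $g$ must have the right variance on each feature. We choose its covariance by a convex program.

Let $\theta\le1$ be a positive constant with $\theta\le\epsilon/12$ and, if $\tau<\infty$, with $\theta\le\epsilon/(7\tau+3)$. Take $f_1,\dots,f_J$ and $\eta_0$ from property (ii). Fix $\eta>0$ and $\kappa$ with
\begin{equation}\label{eq:param}
\eta\le\min\{\eta_0,\theta^2/5\},\qquad
\frac{2\eta^2}{\theta^2}\Big(\frac J{\eta_0^2}+1\Big)\le0.1,\qquad \kappa=\eta^4 .
\end{equation}

The program takes a subspace $U$, a vector $m\in U$, and levels $\ell_1,\dots,\ell_J\in\eta\mathbb Z\cap[0,1]$. Its variables are:
\begin{itemize}
\item a vector $\bar z\in U^\perp$ with $\|\bar z\|_2\le1$;
\item a matrix $X\succeq0$ with range in $U^\perp$ and $\tr X\le1-\|m\|_2^2$;
\item for each feature $i$, a distribution $\pi_i$ on the grid $\eta\mathbb Z\cap[-\sqrt n,\sqrt n]$.
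\end{itemize}
Let $Y$ have law $\pi_i$ given $I=i$, and put $D=Y-\ip vm$ and $s=(v^TXv)^{1/2}$. The program is
\begin{align}
\text{minimize}\quad&\|\bar z\|_2^2+\|X\|_F^2\nonumber\\
\text{subject to}\quad&\E Y^2\le1,\qquad \ell_j^2\le\E f_j(Y)^2\le(\ell_j+\eta)^2\quad(1\le j\le J),\label{eq:a}\\
&\big\|\E[D\mid I]-\ip v{\bar z}\big\|^2\le4\eta^2,\label{eq:b}\\
&\big\|\E[D^2\mid I]^{1/2}-s\big\|^2\le4\eta^2.\label{eq:c}
\end{align}
Constraint \eqref{eq:a} is linear, and it fixes $h(Y)$ up to a small error. The other two say that $\bar z$ and $X$ account for the first two moments of $D$ on each feature. They are convex, because $(\sqrt p-\sqrt q)^2=p+q-2\sqrt{pq}$ is jointly convex. As is customary, we treat convex programs and eigendecompositions as solved exactly. Exponentially small numerical errors are absorbed by decreasing $\epsilon$.

Let $\mathcal N(U)$ be the set of vectors in $U$ of length at most one whose coordinates, in a fixed orthonormal basis of $U$, are multiples of $\eta/\sqrt{\dim U}$. We set $\mathcal N(\{0\})=\{0\}$. Step 2 calls $\mathrm{Search}(U_0,\ell,0)$ for every vector of levels $\ell$.

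\begin{algorithm}[h]
\caption{$\mathrm{Search}(U,\ell,\mathit{depth})$}
\begin{algorithmic}[1]
\FOR{each $m\in\mathcal N(U)$ for which the program is feasible}
\STATE Compute an optimal solution $(\bar z,X,\pi)$.
\IF{$\|\bar z\|_2^2+\|X\|_F^2\le\kappa$}
\STATE Draw a centered Gaussian vector $g$ with covariance $X$, and output $\mathrm{span}(m,g)$.
\ELSIF{$\mathit{depth}<16/\kappa^2$}
\STATE $U'\leftarrow$ the span of $\bar z$ and the eigenvectors of $X$ with eigenvalue at least $\kappa/2$.
\STATE $\mathrm{Search}(U+U',\ell,\mathit{depth}+1)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\tr X\le1$, we have $\dim U'\le1+2/\kappa$. Hence the depth, the dimensions and the grid sizes are all bounded independently of $n$. The search solves a constant number of convex programs of polynomial size.

\section{Evaluation of the Ratio}
\begin{theo}\label{th:value}
For sparse PCA, every $\delta\in(0,1)$ and every $\tau$,
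\[
\rho(\tau)\ \ge\ \max\Big\{1-\tau,\ \ \frac\gamma{1+\gamma},\ \ \frac{3\delta}{3-2(1-\delta)^2}\Big\}.
\]
Moreover, $\rho(\tau)\le1-\tau+\tau(\delta+\gamma)$ for $\tau\le1$, and $\rho(\tau)<\gamma$ for $\tau\ge1$. For the nonnegative and $\ell_1$-constrained problems, the first two lower bounds hold with $h(G)^2$ in place of $\gamma$.
\end{theo}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

The third lower bound always exceeds $\delta$, so the ratio $\delta$ is never optimal. For small $\delta$ the theorem describes the whole curve. The guarantee $1-\tau$ of \cite{PDK} is within $\delta+\gamma$ of $\rho(\tau)$ as long as $\tau\le1$. Beyond that point the ratio levels off at about $2\delta\ln(1/\delta)$. Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
\hline
sparsity $\delta$, equal to the previous ratio & 0.001 & 0.01 & 0.1 & 0.5\\
\hline
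lower bound on $\rho(\infty)$ & 0.0125 & 0.0779 & 0.305 & 0.600\\
upper bound $\gamma(\delta)$ & 0.0127 & 0.0845 & 0.440 & 0.929\\
\hline
\end{tabular}
\caption{The bounds of Theorem~\ref{th:value} for sparse PCA.}\label{tab}
\end{table}

\section{Conclusions}
Under Hypothesis~\ref{hyp:sim}, low-rank approximation is an optimal method for sparse PCA at linear sparsity, provided that the subspace is chosen adaptively and includes a Gaussian direction. Three things remain open. We have no closed form for $\rho$. We do not know how to derive the exact threshold from a worst-case assumption. Finally, the number of planes, though constant, is far too large for the algorithm to be run as stated.

\section*{Appendix}
\appendix

\section{Approximation Guarantees}\label{app:alg}
We prove Theorem~\ref{th:alg}, with $\lambda_1=1$. Let the unit vector $c_*$ maximize $h(\ip vc)$, and put $H=h(\ip v{c_*})\le1$. By \eqref{eq:cloud}, $H=\sqrt{\OPT(A)}+o(1)$.

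Round $\ip v{c_*}$ toward zero to a multiple of $\eta$, and call the result $y_*$. Then $\|y_*\|\le1$, $|y_*|\le\sqrt n$ and $h(y_*)\ge H-\eta$. We follow the call of the search whose levels satisfy $\ell_j\le\|f_j(y_*)\|\le\ell_j+\eta$ for all $j$.

\begin{lem}\label{lem:stop}
This call reaches a feasible program of value at most $\kappa$.
\end{lem}
\begin{proof}
Let $\Pi_U$ denote the projection onto $U$. At each subspace $U$, follow the grid point $m$ obtained by rounding the coordinates of $\Pi_Uc_*$ toward zero. Then $\|m-\Pi_Uc_*\|_2\le\eta$ and $\|m\|_2\le\|\Pi_Uc_*\|_2$. Put $z=c_*-\Pi_Uc_*$.

The choice $\bar z=z$, $X=zz^T$, $Y=y_*$ is feasible. Indeed, $\tr X\le1-\|m\|_2^2$, and \eqref{eq:a} holds by the choice of levels. Also $\|D-\ip vz\|\le2\eta$, which gives \eqref{eq:b} and \eqref{eq:c}.

Now let $(\bar z,X,\pi)$ be optimal, and suppose that its value exceeds $\kappa$. The objective cannot decrease along the segment toward the feasible point above. Differentiating along that segment gives
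\[
\ip{\bar z}z+z^TXz\ \ge\ \|\bar z\|_2^2+\|X\|_F^2\ >\ \kappa .
\]
Let $r=\|\Pi_{U'}z\|_2\le1$. Since $\bar z\in U'$, we have $\ip{\bar z}z\le r$. Since $\tr X\le1$ and $U'$ contains the large eigenvectors of $X$, we have $z^TXz\le r^2+\kappa/2$. Hence $2r>\kappa/2$.

Because $U'\perp U$, passing from $U$ to $U+U'$ raises $\|\Pi_Uc_*\|_2^2$ by $r^2>\kappa^2/16$. This can happen fewer than $16/\kappa^2$ times, so the branch ends within the depth limit.
\end{proof}

Fix the program from Lemma~\ref{lem:stop} and its optimal solution. Then $\|\bar z\|_2\le\eta$, and the operator norm of $X$ is at most $\sqrt\kappa=\eta^2$. Let $\hat m=m/\|m\|_2$, or $\hat m=0$ if $m=0$. Put $\beta=\sqrt{\tr X}+\theta$, and define a model by
\[
T=I,\qquad M=\ip v{\hat m},\qquad W=\frac{D-\E[D\mid I]}\beta .
\]

\begin{lem}\label{lem:model}
For large $n$, this model satisfies
\[
\sqrt{\val(M,W)}\ge H-3\theta,\qquad \|\sigma-s/\beta\|\le\theta,\qquad \val(M,\sigma G)\ge\rho(\tau)\,\val(M,W).
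\]
\end{lem}
\begin{proof}
By \eqref{eq:b}, $\|\E[D\mid I]\|\le3\eta$. By \eqref{eq:a} and property (ii), $h(Y)\ge h(y_*)-\theta$. Since $\|m\|_2M+\beta W=Y-\E[D\mid I]$, we get
\[
h\big(\|m\|_2M+\beta W\big)\ \ge\ H-\theta-4\eta\ \ge\ H-2\theta .
\]
The coefficient vector $(\|m\|_2,\beta)$ has length at most $1+\theta$, and $H\le1$. This proves the first claim.

The variable $\beta\sigma$ is the conditional standard deviation of $D$. It differs from $\E[D^2\mid I]^{1/2}$ by at most $|\E[D\mid I]|$. With \eqref{eq:c} this gives $\|\beta\sigma-s\|\le5\eta\le\theta^2$. The second claim follows because $\beta\ge\theta$.

The third claim is immediate if $\val(M,W)=0$ or $\tau=\infty$. Otherwise we must check the side condition in \eqref{eq:rho}. The range of $X$ is orthogonal to $U_0$, so $\|s\|^2=\tr(AX)\le\lambda_{d+1}\beta^2$. Therefore
\[
\E W^2=\|\sigma\|^2\le\big(\sqrt{\lambda_{d+1}}+\theta\big)^2\le\tau\,\OPT(A)-\epsilon+3\theta .
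\]
For large $n$, the first claim gives $\val(M,W)\ge\OPT(A)-7\theta$. Since $(7\tau+3)\theta\le\epsilon$, we conclude that $\E W^2\le\tau\,\val(M,W)$.
\end{proof}

\begin{lem}\label{lem:round}
With probability at least $0.9$, the plane $\mathrm{span}(m,g)$ contains a vector $c$ with $\|c\|_2\le1$ and $h(\ip vc)\ge\sqrt{\val(M,\sigma G)}-2\theta$.
\end{lem}
\begin{proof}
Let $(a,b)$ attain $\val(M,\sigma G)$. This pair does not depend on $g$. Put
\[
c=a\hat m+(b/\beta)\,g,\qquad Z=aM+(b/\beta)\,sG .
\]
Then $\|Z\|\le1$, and Lemma~\ref{lem:model} gives $h(Z)\ge\sqrt{\val(M,\sigma G)}-\theta$.

Let $\psi$ be a nonnegative $L$-Lipschitz function of $g$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\psi\le L^2\eta^2$. Since $0\le(\E\psi^2)^{1/2}-\E\psi\le(\operatorname{Var}\psi)^{1/2}$, it follows that
\begin{equation}\label{eq:poincare}
\E\big(\psi-(\E\psi^2)^{1/2}\big)^2\le2L^2\eta^2 .
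\end{equation}

We apply this first to $\psi=\|g\|_2$, for which $L=1$ and $\E\psi^2=\tr X$. We then apply it to each $\psi=\|f_j(\ip vc)\|$, where the norm is taken over $I$ only. Here $L=1/\theta$. Also $\E\psi^2=\|f_j(Z)\|^2$, because $\ip{v_i}g$ is a centered Gaussian of variance $v_i^TXv_i$ for each $i$.

By \eqref{eq:poincare}, Markov's inequality and \eqref{eq:param}, with probability at least $0.9$ we have
\[
\|g\|_2\le\beta\qquad\text{and}\qquad\big|\|f_j(\ip vc)\|-\|f_j(Z)\|\big|\le\eta_0\quad\text{for all }j .
\]
Since $g\perp m$, the first inequality gives $\|c\|_2\le1$. Property (ii) then gives $h(\ip vc)\ge h(Z)-\theta$.
\end{proof}

Let $B$ be the rank-two matrix of this plane. Every $x$ satisfies $x^TBx\ge(x^TVc)^2$. So property (i) and Lemmas~\ref{lem:model} and~\ref{lem:round} give, for large $n$,
\[
\sqrt{\OPT(B)}\ \ge\ \sqrt{\rho(\tau)}\,H-5\theta-o(1)\ \ge\ \sqrt{\rho(\tau)\,\OPT(A)}-6\theta .
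\]
Here we used $\rho(\tau)\le1$, which follows from any model with $W=0$. Hence $\OPT(B)\ge\rho(\tau)\OPT(A)-12\theta$, and Theorem~\ref{th:alg} is proved.

\section{The Matching Lower Bound}\label{app:hard}
We prove Theorem~\ref{th:hard}. Choose a model admissible in \eqref{eq:rho} whose values $\Lambda_1=\val(M,W)>0$ and $\Lambda_0=\val(M,\sigma G)$ satisfy $\Lambda_0/\Lambda_1\le\rho(\tau)+\epsilon/2$. Scale it so that $\|M\|,\|W\|\le1$. Let $\theta\in(0,1)$ be a small constant, to be fixed at the end.

Write $W=\sigma\xi$ with $\E[\xi\mid T]=0$ and $\E[\xi^2\mid T]=1$. On types with $\sigma=0$, take $\xi$ to be a random sign. Put $\xi'=\sqrt{1-\theta^2}\,\xi+\theta G$. This variable has the same two conditional moments as $\xi$, and $\|\sigma\xi'-W\|\le2\theta$.

\begin{lem}\label{lem:reject}
Under Hypothesis~\ref{hyp:sim}, for every integer constant $K$, no polynomial-time algorithm distinguishes with error $o(1)$ between the following laws of $n=KN$ independent pairs $(g_i,T_i)$. In both, $T_i$ has the law of $T$.

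\emph{Null:} $g_i$ is a standard Gaussian vector in $\R^N$, independent of $T_i$.

\emph{Planted:} for a hidden random unit vector $u$, the pair $(T_i,\ip{g_i}u)$ has the law of $(T,\xi')$, and the component of $g_i$ orthogonal to $u$ is an independent standard Gaussian.
\end{lem}
\begin{proof}
Let $p_t$ be the density of $\xi'$ given $T=t$, and let $\varphi$ be the standard normal density. Each $p_t$ is a finite mixture of normal densities of variance $\theta^2<1$. So $p_t/\varphi$ is positive, bounded and Lipschitz. For a small constant $\nu>0$, define
\[
q_t=\nu\,\Pr(T=t)\,p_t/\varphi,\qquad q_\bot=1-\sum_tq_t\ \ge\ \tfrac12 .
\]
Given the label $t$, the Gaussian input has density $p_t$, so it has mean $0$ and variance $1$. By subtraction the same holds given the label $\bot$. Thus Hypothesis~\ref{hyp:sim} applies to these functions.

Take $\lceil2K/\nu\rceil N$ samples and delete those labeled $\bot$. With probability $1-o(1)$ at least $KN$ remain. The first $KN$ of them have the stated null or planted law.
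\end{proof}

Given such samples, define
\[
v_i=\big(M(T_i),\ \sigma(T_i)\,g_i\big)\in\R^{1+N},\qquad A_{ij}=\ip{v_i}{v_j}/n .
\]

\begin{lem}\label{lem:gap}
If $K$ is a large enough constant, the following hold with probability $1-o(1)$. In both cases, $\lambda_1\le4$ and $\lambda_2\le\E W^2+\theta$. In the planted case, $\sqrt{\OPT(A)}\ge\sqrt{\Lambda_1}-4\theta$. In the null case, $\sqrt{\OPT(A)}\le\sqrt{\Lambda_0}+2\theta$.
\end{lem}
\begin{proof}
\emph{Spectrum.} Condition on $u$. In both cases the vectors $\sigma(T_i)g_i$ are independent and centered, and their covariance is $\E W^2$ times the identity. Their subgaussian norm is bounded in terms of the model alone. By the standard bound for sample covariance matrices \cite[Section 4.6]{Ver}, their empirical second moment matrix is within $O(K^{-1/2})$ of its mean in operator norm, with probability $1-o(1)$. We take $K$ so that this error is at most $\theta$.

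The first coordinate of the $v_i$ adds to $A$ a rank-one matrix of norm $\E M^2+o(1)$. Both eigenvalue bounds follow. In particular, $\|\ip vc\|\le2\|c\|_2$ for every $c$.

For the remaining claims, take $f_1,\dots,f_J$ and $\eta_0$ from property (ii) at accuracy $\theta$.

\emph{Planted case.} Let $(a,b)$ attain $\Lambda_1$, and set $c=(a,bu)$. The numbers $\ip{v_i}c$ are independent copies of $aM+b\sigma\xi'$. Applying the law of large numbers to each test gives
\[
h(\ip vc)\ \ge\ h(aM+b\sigma\xi')-\theta\ \ge\ \sqrt{\Lambda_1}-3\theta .
\]
The claim follows from \eqref{eq:cloud}.

\emph{Null case.} Fix a test $f$. For $c=(a,z)$ in the unit ball of $\R^{1+N}$, put
\[
\Phi(c)=\|f(\ip vc)\|,\qquad\Psi(c)=\big\|f(aM+\|z\|_2\,\sigma G)\big\| .
\]
The function $\Psi$ is $1$-Lipschitz, and $\Phi$ is $2$-Lipschitz when $\lambda_1\le4$.

Condition on the types. Their frequencies converge to their probabilities, so $\E\,\Phi(c)^2=\Psi(c)^2+o(1)$ uniformly in $c$. Let $L=1+\max_t\sigma(t)$. As a function of $(g_1,\dots,g_n)$, the quantity $\Phi(c)$ is $(L/\sqrt n)$-Lipschitz. Its variance is therefore $O(1/n)$, and $\E\,\Phi(c)=\Psi(c)+o(1)$. Gaussian concentration now gives, for large $n$,
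\[
\Pr\big(|\Phi(c)-\Psi(c)|>\eta_0/2\big)\le2\exp\big(-n\eta_0^2/(32L^2)\big).
\]

The unit ball has an $(\eta_0/6)$-net with at most $(1+12/\eta_0)^{N+1}$ points. For large $K$, a union bound covers this net and all $J$ tests. The Lipschitz bounds then give $|\Phi-\Psi|\le\eta_0$ on the whole ball. By property (ii), every $c$ in the ball satisfies
\[
h(\ip vc)\ \le\ h(aM+\|z\|_2\,\sigma G)+\theta\ \le\ \sqrt{\Lambda_0}+\theta .
\]
The claim follows from \eqref{eq:cloud}.
\end{proof}

Set $\Lambda=(\sqrt{\Lambda_1}-5\theta)^2$. Recall that $\E W^2\le\tau\Lambda_1$. For small $\theta$ we therefore have
\[
(\sqrt{\Lambda_0}+2\theta)^2<(\rho(\tau)+\epsilon)\Lambda
\qquad\text{and}\qquad
\E W^2+\theta<(\tau+\epsilon)\Lambda .
\]
The remaining slack allows the entries of the $v_i$ to be rounded to rationals. By Lemma~\ref{lem:gap}, an algorithm for the gap problem, repeated to make its error $o(1)$, would contradict Lemma~\ref{lem:reject}. This proves Theorem~\ref{th:hard}.

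\section{Hardness from Small-Set Expansion}\label{app:sse}
We prove Theorem~\ref{th:sse}. Let $P$ be an instance from Hypothesis~\ref{hyp:sse}, and put $k_0=\mu N$ and $\zeta=5\sqrt\eta$.

\begin{lem}\label{lem:spread}
In the No case, for every unit vector $c$, the $k_0$ largest squared entries of $Pc$ sum to at most $\zeta$.
\end{lem}
\begin{proof}
Let $x\ge0$ be a unit vector with at most $2k_0$ nonzero entries. Integrating the No condition over the level sets of $(x_i^2)$ gives $\sum_{ij}P_{ij}\min(x_i,x_j)^2\le\eta$. Also $\sum_{ij}P_{ij}\max(x_i,x_j)^2\le2$. By Cauchy--Schwarz, $x^TPx\le\sqrt{2\eta}$. Since $P$ is nonnegative, every principal submatrix of size at most $2k_0$ has operator norm at most $\sqrt{2\eta}$.

Now let $x$ be any $k_0$-sparse unit vector. Sort the entries of $Px$ by magnitude and cut them into blocks of size $k_0$. By the previous paragraph, each block has squared length at most $2\eta$. The entries after the first $R$ blocks have magnitude at most $\|Px\|_1/(Rk_0)$, and $\|Px\|_1\le\|x\|_1\le\sqrt{k_0}$. So their squares sum to at most $1/R$.

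Taking $R=\lceil\eta^{-1/2}\rceil$ gives $\|Px\|_2^2\le2R\eta+1/R\le\zeta$. Hence $(x^TPc)^2\le\zeta$ for every $k_0$-sparse unit vector $x$, which is the claim.
\end{proof}

Fix a small $\theta\le\delta/2$, take $\eta\le\theta$, and let $r=\lceil\theta/\mu\rceil$. Then $\theta\le r\mu\le2\theta$. The features of our instance are the $n=N^r$ tuples $(i_1,\dots,i_r)$ of vertices. For a function $F$ on the vertices and a uniformly random tuple, let
\[
\Xi(F)=\frac1{\sqrt r}\sum_{j=1}^r\big(F(i_j)-\E F\big).
\]
This map is linear, and $\|\Xi(F)\|\le\|F\|$. Define the vectors $v$ by $\ip vc=\Xi(\sqrt N\,Pc)$, and let $A$ be their Gram matrix divided by $n$. It is rational, has polynomial size, and satisfies $\lambda_1\le1$.

\textbf{Yes case.} Take $c=1_S/\sqrt{k_0}$. Then $\|Pc-c\|_2^2\le2-2c^TPc\le2\eta$. Let
\[
Y=\frac{\#\{j:i_j\in S\}}{\sqrt{r\mu}},\qquad\text{so that}\qquad\Xi(\sqrt N\,c)=Y-\sqrt{r\mu}.
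\]
We have $Y\ge0$, $\Pr(Y\ne0)\le r\mu\le\delta$, and $\E Y^2=1-\mu+r\mu\ge1$. So $Y/\|Y\|$ obeys each of the three constraints, and $h(Y)\ge1$. Therefore $h(\ip vc)\ge1-\sqrt{2\theta}-\sqrt{2\eta}$.

\textbf{No case.} Let $c$ be any unit vector. Write $\sqrt N\,Pc=F_1+F_2$, where $F_1$ keeps the $k_0$ entries of largest magnitude. Lemma~\ref{lem:spread} gives $\|F_1\|\le\sqrt\zeta$ and $|F_2|\le\sqrt{\zeta/\mu}$. Thus $\Xi(F_2)$ is a sum of independent centered terms, each bounded by $b=2\sqrt{\zeta/\theta}$, with total variance $s^2\le1$.

Let $\omega(b)$ be the supremum, over all such sums, of the quadratic Wasserstein distance to $sG$. Then $\omega(b)\to0$ as $b\to0$. To see this, take any sequence of such sums with $b\to0$, and pass to a subsequence on which $s$ converges. Lindeberg's theorem gives convergence in law to the Gaussian of the limiting variance. The second moments converge too, so the convergence holds in Wasserstein distance.

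Since $h$ is $1$-Lipschitz and depends only on the law, we obtain
\[
h(\ip vc)\le h(G)+\sqrt\zeta+\omega\big(2\sqrt{\zeta/\theta}\big).
\]

Choose first $\theta$ and then $\eta$ small enough. Theorem~\ref{th:sse} follows from \eqref{eq:cloud}.

\section{Bounds on the Ratio}\label{app:value}
We prove Theorem~\ref{th:value}. Exchanging the two maximizations in \eqref{eq:val} gives
\begin{equation}\label{eq:xform}
\val(Y_1,Y_2)=\sup_x\big\{(\E xY_1)^2+(\E xY_2)^2\big\},
\end{equation}
where $x$ ranges over the random variables with $\|x\|\le1$ that obey the constraint.

\textbf{The first two lower bounds.}
By \eqref{eq:xform}, $\val(M,W)\le h(M)^2+\E W^2$. Also $h(M)^2\le\val(M,\sigma G)$. Together with $\E W^2\le\tau\,\val(M,W)$, these give $\rho(\tau)\ge1-\tau$.

Next, take a feasible $x$ that attains $h(G)$, with $(x,G)$ independent of $T$. If $\sigma\not\equiv0$, then $\sigma x/\|\sigma\|$ is feasible in each of the three examples. Hence $\val(M,\sigma G)\ge h(\sigma G)^2\ge h(G)^2\,\E W^2$. It follows that
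\[
\val(M,W)\le\big(1+h(G)^{-2}\big)\,\val(M,\sigma G),
\]
which is the second bound. From here on we consider only sparse PCA.

\textbf{The third lower bound.}
The density of $|G|$ is decreasing, so its quantile function $Q$ is convex, with $Q(0)=0$. Thus $Q(tu)\le tQ(u)$ for $t\in[0,1]$, and $\int_0^tQ^2\le t^3$. For $\alpha\in(0,1)$ this gives
\begin{equation}\label{eq:gam}
\gamma(\alpha)\ge1-(1-\alpha)^3\ge\frac{3\alpha}{1+2\alpha}.
\end{equation}

Let $x$ be feasible. Put $\bar x=\E[x\mid T]$, $e=\E[x^2\mid T]$ and $p=\bar x^2/e$, with $p=0$ where $e=0$. By Cauchy--Schwarz, $p\le\Pr(x\ne0\mid T)$, so $\E p\le\delta$. The same inequality gives $|\E xW|\le\E\big[\sigma\sqrt{e(1-p)}\big]$. Define
\[
r=\frac{3\delta}{3-2(1-\delta)^2}<1,\qquad
\alpha=\frac{r(1+2p)}{3-2r+2rp}=1-\frac{3(1-r)}{3-2r+2rp}.
\]
As a function of $p$, $\alpha$ is increasing and concave, takes values in $(0,1)$, and equals $\delta$ at $p=\delta$. So $\E\alpha\le\delta$. Now let
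\[
\tilde x=\mathbf 1\{|G|>t_\alpha\}\Big(\frac{\bar x}\alpha+\frac{\sqrt{e(1-p)}}{\gamma(\alpha)}\,G\Big).
\]
Then $\Pr(\tilde x\ne0)\le\delta$, $\E\tilde xM=\E xM$, and $\E[\tilde x\sigma G]\ge|\E xW|$. By \eqref{eq:gam},
\[
\E[\tilde x^2\mid T]=e\Big(\frac p\alpha+\frac{1-p}{\gamma(\alpha)}\Big)
\le e\Big(\frac{1+2p}{3\alpha}+\frac{2(1-p)}3\Big)=\frac er .
\]
So $\sqrt r\,\tilde x$ is feasible, and \eqref{eq:xform} gives $\val(M,\sigma G)\ge r\,\val(M,W)$.

\textbf{The upper bounds.}
We use a single type. Let $M$ be a constant, let $S$ be an event of probability $\delta$, and let $W=(\mathbf 1_S-\delta)/\sqrt{\delta(1-\delta)}$, so that $\sigma=1$. From \eqref{eq:xform}, with $x=\mathbf 1_S/\sqrt\delta$ for the first inequality,
\[
\val(M,W)\ge\delta M^2+1-\delta,\qquad\val(M,G)\le\delta M^2+\gamma .
\]
For $\tau\le1$, choose $M$ with $\delta M^2+1-\delta=1/\tau$. The model is admissible, and its ratio is at most $1-\tau+\tau(\delta+\gamma)$.

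For $\tau\ge1$ we need one more fact.

\begin{lem}\label{lem:shift}
Let $Z_p=\sqrt p+\sqrt{1-p}\,G$. Then $h(Z_p)^2<\gamma$ for every $p\in(0,1]$.
\end{lem}
\begin{proof}
For $p=1$ the value is $\delta<\gamma$. For $p<1$, the density of $Z_p^2$ divided by that of $G^2$ is
\[
\frac1{\sqrt{1-p}}\exp\Big(-\frac{p(y+1)}{2(1-p)}\Big)\cosh\frac{\sqrt{py}}{1-p}\qquad(y>0).
\]
This ratio is strictly log-concave in $y$, so it exceeds $1$ exactly on an interval.

Put $\Delta(y)=\E(G^2-y)_+-\E(Z_p^2-y)_+$. Then $\Delta''$ is the difference of the two densities. The two laws have the same mass and the same mean, so $\Delta''$ changes sign at least twice. Its signs are therefore $+,-,+$. Both $\Delta$ and $\Delta'$ vanish at $0$ and at infinity. So $\Delta'$ is first positive and then negative, and $\Delta>0$ on $(0,\infty)$. Taking $t=t_\delta$ in \eqref{eq:top} gives $h(Z_p)^2\le\gamma-\Delta(t_\delta^2)<\gamma$.
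\end{proof}

Take $M^2=1+\nu$ for a small $\nu>0$. Then $\val(M,W)\ge1+\delta\nu$, so the model is admissible for every $\tau\ge1$. If $a^2+b^2=1$, then $|aM+bG|$ has the law of $\sqrt{1+\nu a^2}\,|Z_p|$, where $p=a^2M^2/(1+\nu a^2)\ge a^2$. Hence
\[
\val(M,G)\le\max_{0\le p\le1}(1+\nu p)\,h(Z_p)^2 .
\]
By Lemma~\ref{lem:shift} and continuity, $h(Z_p)^2$ is at most $\gamma$ on $[0,1]$ and is bounded away from $\gamma$ on $[\delta/2,1]$. For small $\nu$ the maximum is therefore at most $(1+\nu\delta/2)\gamma$. We conclude that
\[
\rho(\tau)\le\frac{1+\nu\delta/2}{1+\nu\delta}\,\gamma<\gamma ,
\]
which completes the proof of Theorem~\ref{th:value}.

\end{document}
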